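# Privacy Analysis of Nonlinear Transformations in Cloud-based MPC: Generic Stable Plants Leak up to an Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive control (MPC) problem can be outsourced to Cloud in a disguised but equivalent form. Affine disguises are known to be vulnerable, which raises the question of whether nonlinear ones do better. We study masks built from an arbitrary surjective change of variables, an arbitrary strictly increasing distortion of the cost, and arbitrary sign-preserving distortions of the individual constraints. A mask may depend on the plant and its state, and may be used only once. We consider box-constrained linear-quadratic MPC of a Schur stable plant, with parameters in a known compact set on which generic rank conditions hold. We prove that one masked problem with horizon $N$ reveals the system matrices and the state, up to coordinates, units and a set-point, with an error exponentially small in $N$. The attack makes $O(N^2)$ comparisons between optimal values of masked subproblems. If the constraints are also permuted, then under one more generic condition Cloud obtains a polynomially long list containing such an estimate. For input-constrained MPC we prove a converse: smooth masks make open sets of plants indistinguishable, and the exponential order of the error cannot be improved.

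## 1. Introduction

A plant with limited computing power can hand the optimization in MPC to a service provider, called Cloud. The optimization problem contains the plant's model and current state, which the owner may not wish to disclose. Three classes of protection have been studied. The *first* adds noise and is analyzed through differential privacy [2]; it generally sacrifices optimality. The *second* computes on encrypted data [3], at a considerable computational price. The *third* replaces the problem by a random equivalent one, from whose optimizer the true optimizer is recovered exactly.

The third class was developed for linear programs, see for instance [4], and was brought to MPC in [5], where privacy is measured by the dimension of Cloud's uncertainty set. Weeraddana et al. [6, 7] gave it a general form. In their framework the owner may apply any change of variables that covers the domain, any increasing function to the cost, and separate transformations to the constraint functions. Most published mechanisms are affine members of this family.

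Several such members have been broken. Laud and Pankova [8] attack disguised linear programs through their geometry, and [9, 10] analyze random affine ciphers and the invariants of transformed quadratic programs. Closest to this study, Hosseinalizadeh, Schlüter, Schulze Darup and Monshizadeh [1] show that the poles leak from the separate form of MPC when Cloud knows that the cost is block diagonal, even under a polynomial feedback mask. For the dense form with permuted constraints, they recover the poles from many problems that share one affine key, under a rank condition on the data. These attacks rely on the algebraic form of the key. They leave open whether a sufficiently complicated key, renewed at every step, would be safe.

*Contribution.* We answer this question for long horizons without assuming any algebraic form for the key. The setting is box-constrained MPC of Schur stable plants, under the compactness and rank conditions of Assumption 1.

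1. One masked problem reveals $(A,B,C)$ and the state, up to coordinates, units and a set-point, with error $O(e^{-cN})$ (Theorem 1). The cost need not be block diagonal. A perturbation of size $\eta$ in the cost adds only $O(\eta)$ to the error.
2. If the constraints are secretly permuted, Cloud obtains $N^{O(1)}$ candidates, one of which is equally accurate (Theorem 2). With output constraints, this needs a further generic condition.
3. Without output constraints, smooth masks make open sets of instances of volume $e^{-O(N)}$ indistinguishable (Theorem 3). Thus exact recovery is impossible and the exponential order is sharp.

The attack uses only the *order* of the optimal costs obtained when chosen constraints are made active. That an order can determine an additive function is the classical principle of conjoint measurement [11, 12], which needs a continuum or a solvability axiom. Here only finitely many values are available. The decaying impulse response of the plant replaces the continuum: it supplies unknown weights at exponentially many scales of magnitude, and time invariance supplies many copies of each. With them Cloud can copy, add and divide numbers that it never sees.

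Our division step is the recursion used in algorithmic analog-to-digital conversion [13]. Exponential accuracy from adaptive sign measurements also appears in [14], where the thresholds can be chosen numerically. We further use Ho–Kalman realization [15], Toeplitz–circulant comparison [16], Moser's path method [17] and Warren's bound [18].

*Organization:* Section 2 formulates the problem. Sections 3 and 4 analyze masks without and with permutation. Section 5 gives the converse, and Section 6 concludes. The proofs are in Appendix A.

*Notation:* We write $\mathbb 1$ for the all-ones vector and $\mathrm{col}(\cdot)$ for vertical stacking. Vector inequalities hold entrywise. Constants, including those in $O(\cdot)$, depend only on the dimensions $n,m,p$ and the set $\mathcal K$ below. "Bounded below" means bounded below by a positive constant of this kind.

## 2. Problem formulation

Consider the system
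$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Given $x_0$, its owner, called Plant, minimizes
$$J=\tfrac12x_N^\top Px_N+\tfrac12\sum_{k=0}^{N-1}\begin{bmatrix}x_k\\u_k\end{bmatrix}^{\top} W\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad W=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}, \tag{2}$$
subject to (1) and
$$-\mathbb 1\le u_k-u_c\le\mathbb 1,\qquad -\mathbb 1\le y_{k+1}-y_c\le\mathbb 1,\qquad 0\le k<N. \tag{3}$$
Any box with nonempty interior takes this form in suitable units. We allow $p=0$, meaning that there are no output constraints. We assume $P\succeq0$ and $W\succeq\mathrm{blockdiag}(0,r_0I)$ for a fixed $r_0>0$.

Let $s=\mathrm{col}(u_0-u_c,\dots,u_{N-1}-u_c)\in\mathbb R^d$, where $d=Nm$. Each coordinate of $s$ is called a *variable*. It has a *stage* in $\{0,\dots,N-1\}$ and a *channel* in $\{1,\dots,m\}$. Eliminating the states gives the dense form
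$$\min_s\ J(s)=\tfrac12s^\top Hs+f^\top s+\text{const}\quad\text{s.t.}\quad g_i(s)\le0,\quad i=1,\dots,2N(m+p), \tag{4}$$
where the affine functions $g_i$ list the bounds (3) in a fixed public order.

An *instance* is a tuple $\theta=(A,B,C,W,P,u_c,y_c,x_0)$. For Schur stable $A$, define $Y$, $E$, $x_c$ and $\xi$ by
$$Y=Q+A^\top YA,\qquad E=B^\top YA+S^\top,\qquad x_c=(I-A)^{-1}Bu_c,\qquad \xi=x_0-x_c .$$
For symmetric input bounds, $\xi$ is the state itself.

**Assumption 1.** The instance lies in a compact set $\mathcal K$. Throughout $\mathcal K$, the matrix $A$ is Schur stable and nonsingular, $(A,B)$ is controllable, $(A,E)$ is observable, and no row of $C$ is zero.

For $S=0$, the conditions on $A$, $B$ and $E$ are those under which [1, Theorem 4] identifies $(A,B)$ from *unmasked* cost matrices in the limit $N\to\infty$.

**Definition 1 (Cloud model).** Cloud follows the protocol and may perform further computations on what it receives. It knows $n,m,p,N$, the set $\mathcal K$, the form (1)–(4), and the noise bound $\eta$ introduced below. It receives a single masked problem.

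**Problem 1.** Determine how accurately Cloud can infer the plant and its state when Plant may use nonlinear transformations.

## 3. Privacy analysis of nonlinear transformations

### 3.1 Privacy mechanism

**Definition 2 (Mask).** A *masked form* of (4) is a problem
$$\min_{\zeta\in\mathcal Z}\ \tilde J(\zeta)\quad\text{s.t.}\quad\tilde g_i(\zeta)\le0,\quad i=1,\dots,2N(m+p),$$
on an arbitrary set $\mathcal Z$, such that
$$\tilde J(\zeta)=\psi\big(J(\phi(\zeta))+\Delta(\zeta)\big),\qquad \operatorname{sign}\tilde g_{\pi(i)}(\zeta)=\operatorname{sign}g_i(\phi(\zeta)). \tag{5}$$
Here $\phi:\mathcal Z\to\mathbb R^d$ is surjective, $\psi:\mathbb R\to\mathbb R$ is strictly increasing, $|\Delta|\le\eta$, $\pi$ is a permutation, and $\operatorname{sign}0=0$.

No continuity is required, and all ingredients may depend on $\theta$ and on fresh randomness. If $\eta=0$, then $\phi$ sends every masked optimizer to the optimizer of (4).

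The definition includes the affine dense-form mechanisms of [1], with constant or time-varying keys. It also includes the polynomial feedback mask of [1], once Cloud has the transformed constraints and initial state and eliminates the predicted states.

For a set $\mathcal A$ of constraint indices, let
$$V(\mathcal A)=\min\{J(s):g_i(s)=0,\ i\in\mathcal A\},\qquad \tilde V(\mathcal A)=\inf\{\tilde J(\zeta):\tilde g_i(\zeta)=0,\ i\in\mathcal A\},$$
with value $+\infty$ in case of infeasibility. The values $\tilde V$ are determined by the message. A *comparison* decides which of two such values is larger, or whether one is finite. We count comparisons, and make no claim about the cost of solving a masked subproblem for an arbitrary $\phi$.

By (5), $V(\mathcal A)$ is finite exactly when $\tilde V(\pi\mathcal A)$ is. In that case the latter lies between $\psi(V(\mathcal A)-\eta)$ and $\psi(V(\mathcal A)+\eta)$. Hence
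$$V(\mathcal A)+2\eta<V(\mathcal A')\quad\Longrightarrow\quad\tilde V(\pi\mathcal A)<\tilde V(\pi\mathcal A'). \tag{6}$$
The attacks use no other property of the mask.

### 3.2 Privacy analysis

**Theorem 1.** *Let Assumption 1 hold. There are a constant $c>0$ and a deterministic algorithm with the following property. Given any masked form with $\pi=\mathrm{id}$, it makes $O(N^2)$ comparisons and returns*
$$(\hat A,\hat B,\hat C,\hat\xi)=(TAT^{-1},\,TB,\,CT^{-1},\,T\xi)+O(\eta+e^{-cN}) \tag{7}$$
*for some invertible $T$ with $\|T\|,\|T^{-1}\|=O(1)$.*

*Proof.* See Appendix A. ∎

The matrix $T$ is unavoidable, because a change of state coordinates leaves (4) unchanged. As far as $(A,B,C,\xi)$ is concerned, the mask therefore adds only the error term in (7) to the uncertainty of the unmasked problem.

**Corollary 1.** *Under Assumption 1 there is a constant $c_0$ with the following property. If the characteristic polynomials of two instances differ in some coefficient by more than $c_0(\eta+e^{-cN})$, then Cloud distinguishes them with certainty under every randomized choice of masks with $\pi=\mathrm{id}$. No such mechanism is differentially private for this pair with additive parameter less than one.*

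*Proof.* See Appendix A. ∎

**Remark 1 (Where the difficulty lies).** Suppose that $\psi$ is affine and $\eta=0$. For any $N$, the masked costs at four vertices of the input box then give an off-diagonal entry of $H$, up to a factor common to all entries. A change of variables alone therefore does not hide these entries. The work in Theorem 1 goes into removing an unknown $\psi$.

**Remark 2 (Constraint transformations).** In [6, 7], a transformed constraint need only preserve its feasible side, which is slightly weaker than (5). If $\phi$ is continuous and open and $g_i$ is nonconstant, then $\{g_i\circ\phi=0\}$ is the boundary of $\{\tilde g_{\pi(i)}\le0\}$. The message then still determines where that constraint is active.

## 4. Privacy analysis of nonlinear transformations with permutation

A secret $\pi$ hides which constraint belongs to which stage and signal. To separate input bounds from output bounds, we use a generic condition. For $z=e^{\mathrm i\omega}$, let
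$$\Sigma=(zI-A)^{-1}B,\qquad \Phi=\mathrm{col}(\Sigma,I)^*\,W\,\mathrm{col}(\Sigma,I).$$
For each input channel $a$ and output channel $o$, define the positive numbers
$$\alpha_a=\frac1{2\pi}\int_0^{2\pi}(\Phi^{-1})_{aa}\,d\omega,\qquad \beta_o=\frac1{2\pi}\int_0^{2\pi}(C\Sigma\Phi^{-1}\Sigma^*C^\top)_{oo}\,d\omega .$$

**Assumption 2.** Throughout $\mathcal K$, none of the numbers $(u_{c,a}\pm1)^2/\alpha_a$ equals one of the numbers $(y_{c,o}\pm1)^2/\beta_o$.

The assumption is void for $p=0$. With the other parameters fixed, it excludes finitely many values of each entry of $y_c$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Given any masked form, Cloud can compute a list of $N^{O(1)}$ quadruples, one of which satisfies (7). This takes $N^{O(1)}$ comparisons and arithmetic operations. In particular, the instances in $\mathcal K$ consistent with the message lie in a set of volume at most $N^{O(1)}(\eta+e^{-cN})$.*

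*Proof.* See Appendix A. ∎

## 5. Analysis of the privacy that nonlinear transformations can provide

The error term $e^{-cN}$ cannot be removed.

**Theorem 3.** *Let $p=0$, and let $\mathcal K$ be a box with nonempty interior in the parameter space that satisfies Assumption 1. There is $c'>0$ such that, for every $N$, the following holds. Apart from a set of volume at most $e^{-N}$, the box $\mathcal K$ is a disjoint union of open sets of volume at least $e^{-c'N}$. For any two instances in the same open set, the problem (4) of one is a masked form of that of the other, with $\eta=0$, $\pi=\mathrm{id}$, and smooth diffeomorphisms $\phi$ and $\psi$.*

*Consequently, for $\eta=0$, no estimator achieves (7) uniformly with error $o(e^{-c'N})$.*

*Proof.* See Appendix A. ∎

**Remark 3 (Dimension as a privacy measure).** In Theorem 3, Cloud's uncertainty set has full dimension, which is the best possible score under a dimension-based measure such as that of [5]. By Theorems 1 and 2 it is nevertheless exponentially small. Dimension alone can therefore be misleading for nonlinear masks. Theorem 3 is an existence statement, and its masks are not claimed to be cheap to compute.

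## 6. Conclusion

Under Assumption 1, changes of variables and order- and sign-preserving distortions conceal a stable plant only within an error exponentially small in the horizon, even with one-time keys. Under Assumption 2, a permutation adds at most a polynomial number of candidates. For input-constrained MPC, the optimal worst-case error without permutation or noise is $e^{-\Theta(N)}$.

The results are asymptotic. The constants have not been optimized, and we make no claim for a particular short horizon. We do not cover unstable or singular $A$, mechanisms that add or merge constraints, or reformulations that preserve only the optimizer.

## Appendix A. Proofs

We use the formulas of Appendix B. There $\rho\in(0,1)$ satisfies $\|A^k\|=O(\rho^k)$, and $\bar H$ is the symmetric block Toeplitz approximation of $H$. Its block at lag $k\ge1$ is $h_k=EA^{k-1}B$. Put
$$\mathcal O=\mathrm{col}(E,EA,\dots,EA^{n-1}),\qquad \mathcal C=[B\ \ AB\ \cdots\ A^{n-1}B].$$
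By Assumption 1, the $n$th singular values of both matrices are bounded below.

In proving (7), we may assume that $\eta+e^{-cN}$ is smaller than any prescribed constant. Otherwise the zero estimate suffices.

### A.1 Weights at all scales

For $l\ge0$, let $w_l$ be the largest modulus of an entry of $h_{ln+1},\dots,h_{(l+1)n}$.

**Lemma 1.** *There are constants $w_*>0$ and $L\ge1$ such that $w_0\ge w_*$, $w_l=O(\rho^{ln})$, and $w_l\le Lw_{l'}$ whenever $l'\le l+1$.*

*Proof.* Let $\Gamma$ be the companion matrix of the characteristic polynomial of $A$. Fix an entry of $h_k$ and stack $n$ consecutive values of it. By the Cayley–Hamilton theorem, advancing $k$ by one multiplies this vector by $\Gamma$.

The matrices $\Gamma$ form a compact family of nonsingular Schur stable matrices. Hence $\|\Gamma^j\|_\infty\le L$ for all $j\ge-n$, for some constant $L$. Taking $j=n(l-l')$ gives the last claim.

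If $w_0=0$, then all $h_k$ with $k\geq 1$ vanish, which contradicts $\operatorname{rank}\mathcal{OC}=n$. Compactness now gives $w_*$. The decay follows from that of $A^k$. ∎

For $0<t\le w_*$, let $l(t)$ be the least $l$ with $w_{l+1}<t$. Lemma 1 gives
$$w_l\ge t\ \text{ for } l\le l(t),\qquad w_l<Lt\ \text{ for } l\ge l(t). \tag{8}$$

### A.2 Registers and tests

Let $\Lambda\ge1$ be a constant that will be specified in the proof of Theorem 1, independently of the following choices. Fix an even integer $M$ with
$$M-2>2L+2,\qquad (M-2)w_*>\Lambda+2, \tag{9}$$
and put $D=\lfloor N/(9Mm+3)\rfloor$. We may assume $D\ge2n$.

Choose one variable, called an *anchor*, at each of the stages $3D,6D,\dots,9MmD$. Do this so that the anchors split into three groups $I_1,I_2,I_3$, each with $M$ anchors in every channel. Within each group and channel, give half of the anchors the *polarity* $\tau_i=1$ and the other half $\tau_i=-1$.

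The *patch* of an anchor consists of all other variables within $D$ stages of it. Patches are pairwise disjoint and avoid the stages $0,\dots,D$. *Register $r$* is the union of the patches of $I_r$. A variable $j$ in the patch of $i$ has *weight* $\omega_j=\tau_i\bar H_{ij}$ and inherits the polarity $\tau_i$. The *value* of register $r$ is
$$\ell_r(s)=\sum_{j\in\text{register }r}\omega_js_j .$$
The polarities cancel, so $\ell_r(\mathbb 1)=0$.

For a variable $i$ of stage at most $2n$, define its *field*
$$\lambda_i(s)=f_i+\sum_{j\ne i,\ \mathrm{stage}(j)\le D}\bar H_{ij}s_j .$$
A field and the three register values depend on disjoint sets of variables.

We say that Cloud can *address* a point if it knows the masked indices of constraints whose equations $g_i=0$ have that point as their only solution. For $\pi=\mathrm{id}$, it can address every vertex in $\{\pm1\}^d$.

**Lemma 2 (Test).** *Let $\|s\|_\infty\le\Lambda$, let $i_0$ have stage at most $2n$, and let $\sigma_0,\dots,\sigma_3\in\{0,\pm1\}$. Put $I_0=\{i_0\}$ and $\tau_{i_0}=1$. Obtain $s^\pm$ from $s$ by setting $s_i=\pm\sigma_r\tau_i$ for all $i\in I_r$ with $\sigma_r\ne0$.*

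*If Cloud can address $s^+$ and $s^-$, then one comparison gives an answer in $\{+,-\}$ that equals the sign of*
$$\sigma_0\lambda_{i_0}(s)+\sigma_1\ell_1(s)+\sigma_2\ell_2(s)+\sigma_3\ell_3(s) \tag{10}$$
*whenever the modulus of (10) exceeds $\delta:=\eta+c_1\rho^D$. Here $c_1$ is any sufficiently large constant.*

*Proof.* Let $I$ be the set of overwritten variables. Quadratic terms with both indices in $I$, or neither in $I$, agree at $s^+$ and $s^-$. Thus
$$\tfrac12\big(J(s^+)-J(s^-)\big)=\sum_{i\in I}s_i^+\Big(f_i+\sum_{j\notin I}H_{ij}s_j\Big).$$
The set $I$ has $O(1)$ elements, all at stages at most $N-3D$. By (12), replacing $H$ by $\bar H$ and keeping only the terms present in (10) changes this sum by $O(\rho^D)$. By (13), the term $f_i$ at an anchor is within $O(\rho^D)$ of a number depending only on its channel. These numbers cancel within each group. The sum is therefore (10) up to $O(\rho^D)$, and (6) applies. ∎

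We take $c_1$ so large that $w_l\ge\delta$ implies $(l+1)n\le D$, which is possible by Lemma 1. Note that $\delta=O(\eta+e^{-cN})$ for some $c>0$, and that $\log(1/\delta)=O(N)$.

### A.3 Balancing a register

Consider a test of $\ell_r-v$, where $v$ collects the other terms of (10) and $|v|\le\Lambda$. To *balance* register $r$ against $v$ is to find an assignment of its variables with $|\ell_r-v|=O(\delta)$.

A *crossing at $j$* is a pair of assignments that differ only in $s_j$ and receive different answers. The answer $+$ implies $\ell_r-v\ge-\delta$, and the answer $-$ implies $\ell_r-v\le\delta$. Hence both members of a crossing satisfy
$$|\ell_r-v|\le2|\omega_j|+\delta. \tag{11}$$

For $1\le k\le D$ and channels $a,b$, consider the $M$ variables of channel $b$ that lie $k$ stages after the channel-$a$ anchors in $I_r$. We call this set a *rung*. Its weights are $(h_k)_{ba}$ times the polarities. Its *level* is the $l$ with $ln<k\le(l+1)n$. For each level contained in the patches, fix a *heaviest* rung, whose weights are $\pm w_l$.

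A *sweep* of a rung sets its variables, one at a time, either all to their polarities or all to the opposite values, and tests after each step.

**Lemma 3.** *The following statements hold, even if two variables of opposite polarity are withheld from the sweeps.*

*(a) Start from an assignment with $|\ell_r|\le1$ in which the heaviest rung of level $0$ equals $\mathbb 1$. Then one of the two sweeps of that rung contains a crossing.*

*(b) Take a crossing in a rung of level $l$, and suppose that $w_{l+1}\ge\delta$. Then some sweep of the heaviest rung of level $l+1$, started from a member of this crossing, contains a crossing.*

*Proof.* (a) The two sweeps move $\ell_r$ in opposite directions, each by at least $(M-2)w_0>\Lambda+2$. Their final answers are therefore different.

(b) The two sweeps change $\ell_r$ by amounts $a\ge0$ and $-a'\le0$, with $a+a'\ge2(M-2)w_{l+1}$. These amounts are the same for both members of the crossing. Suppose that $a\ge a'$; the other case is symmetric. By (9) and Lemma 1,
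$$a>(2L+2)w_{l+1}\ge2w_l+2\delta .$$
Start the increasing sweep from the member with answer $-$. By (11), it ends with $\ell_r-v>\delta$, and hence with answer $+$. ∎

**Lemma 4.** *If $\pi=\mathrm{id}$, Cloud can balance a register with $O(N)$ tests.*

*Proof.* Start with the register equal to $\mathbb 1$. Try both sweeps of every rung of level $0$, each from this starting point, and keep one crossing. At each further level with $(l+1)n\le D$, try both sweeps of every rung from both members of the last crossing, and keep one new crossing. Stop if there is none.

Each level takes $O(1)$ tests. By Lemma 3 and (8), the last crossing has level at least $l(\delta)$. By (8) and (11), its members satisfy $|\ell_r-v|\le(2L+1)\delta$. ∎

### A.4 From balancing to numbers

**Lemma 5.** *Suppose that Cloud can balance all three registers. Let $v_1,\dots,v_q$ be fields that it can use in tests, with $q=O(1)$ and $2w_*\le\sum_i|v_i|\le\Lambda/10$. With $O(N)$ balancings and further tests, Cloud computes numbers*
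$$\hat v_i=v_i/\mu+O(\delta),$$
*where $\mu\in[w_*,\Lambda]$ does not depend on $i$.*

*Proof.* To *store* a number means to remember an assignment of register 1 that has this value. Cloud can perform three operations.

- It stores a field, up to $O(\delta)$, by balancing register 1 against it.
- It tests the sign of a stored number. The answer is correct if the modulus exceeds $\delta$.
- Given stored $v,v'$ of modulus at most $\Lambda/2$, it stores any of $\pm v\pm v'$ up to $O(\delta)$. It balances register 2 against register 1 holding $v$, and register 3 against register 1 holding $v'$. It then balances register 1 against $\pm\ell_2\pm\ell_3$.

Cloud first stores a number $\mu=\sum_i|v_i|+O(\delta)$. To divide $v_i$ by $\mu$, it stores $z_0=v_i+O(\delta)$ and repeats the following step. It obtains $b_k\in\{\pm1\}$ from a sign test of $z_k$, and stores an approximation $z_{k+1}$ of $2z_k-b_k\mu$.

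There is a known bound $\delta'=O(\delta)$, with $\delta'\ge\delta$, such that $|z_0|\le\mu+\delta'$ and each step with $|z_k|\le2\mu$ has error at most $\delta'$. Indeed, all operands in such a step have modulus at most $4\mu+O(\delta)\le\Lambda/2$.

Let $k_*$ be the largest integer with $2^{k_*+1}\delta'\le w_*$. Whether or not the sign test is correct,
$$|2z_k-b_k\mu|\le\max\{\mu+2\delta,\ 2|z_k|-\mu\}.$$
Induction gives $|z_k|\le\mu+(2^{k+1}-1)\delta'\le2\mu$ for $k\le k_*$. Therefore
$$z_0=\sum_{k<k_*}2^{-k-1}(2z_k-z_{k+1})+2^{-k_*}z_{k_*}=\mu\sum_{k<k_*}2^{-k-1}b_k+O(\delta).$$
Cloud returns $\hat v_i=\sum_{k<k_*}2^{-k-1}b_k$. The number of steps is $k_*=O(N)$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $s^0=\mathbb 1$.

*Step 1: points on the output constraints.* Skip this step if $p=0$. Fix an output channel $o$ and write
$$(y_n-y_c)_o=\gamma^\top s+\gamma_0 .$$
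The vector $\gamma$ is supported on the stages below $n$. There it is row $o$ of $C\mathcal C$ with the blocks reversed. Thus $\max_j|\gamma_j|$ is bounded below, while $\|\gamma\|_1$ and $|\gamma_0|$ are $O(1)$.

Take a vertex $s$ and a variable $j$ of stage below $n$. In the equations defining $s$, replace the bound on $s_j$ by $\gamma^\top s+\gamma_0=\pm1$. If $\gamma_j=0$, at least one of the two systems is infeasible. Otherwise their solutions $s^{j,\pm}$ arise from $s$ by adding
$$t^\pm(s)=(\pm1-\gamma^\top s-\gamma_0)/\gamma_j$$
to coordinate $j$.

For $s=s^0$, Cloud selects a $j$ that minimizes the larger of the two masked values. For an index maximizing $|\gamma_j|$, both true values are at most $J(s^0)+O(1)$. By (6) and $\eta\le1$, the same holds for the selected $j$. Since $H_{jj}\ge r_0$ and $\partial_jJ(s^0)=O(1)$, we get $t^\pm(s^0)=O(1)$. The difference of these two numbers is $2/\gamma_j$, so $|\gamma_j|$ is bounded below.

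Hence $\|s^{j,\pm}\|_\infty=O(1)$ for every vertex $s$. Changing variables of stage at least $n$ does not change $t^\pm$. Cloud can therefore address all points needed to use $\lambda_i(s^{j,\pm})$ in tests, provided that $i$ has stage at least $n$.

*Step 2: measurements.* Apply Lemmas 4 and 5 jointly to the following $O(1)$ fields.

- **(i)** For all $i$ of stage at most $2n$, take $\lambda_i(s^0)$ and $\lambda_i(-s^0)$. Also take $\lambda_i$ at each vertex obtained from $s^0$ by flipping one other variable of stage at most $2n$.
- **(ii)** For each output channel with its selected $j$, and all $i$ of stages $n,\dots,2n-1$, take $\lambda_i(s^{j,\pm})$. Here $s$ is $s^0$, or $s^0$ with one variable $j'\ne j$ of stage below $n$ flipped.

These points and fields are bounded independently of $M$ and $N$. Choose $\Lambda$ to bound the sup norms of the points and ten times the sum of the moduli of the fields.

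Flipping a variable $j$ changes $\lambda_i$ by $-2\bar H_{ij}$. The sum of the moduli is thus at least $2w_*$, as Lemma 5 requires. Also, $\lambda_i(s^0)+\lambda_i(-s^0)=2f_i$. So Cloud knows $\bar H_{ij}/\mu$ and $f_i/\mu$ up to $O(\delta)$, for all distinct $i,j$ of stage at most $2n$.

*Step 3: realization.* We have $\mathcal{OC}=[h_{k+k'-1}]_{k,k'=1}^n$ and $\mathcal OA\mathcal C=[h_{k+k'}]_{k,k'=1}^n$. By (13), stacking the differences of consecutive stage blocks of $f$, over the stages $0,\dots,n$, gives $\mathcal O(A-I)\xi+O(\delta)$. Cloud therefore knows
$$\mu^{-1}\mathcal{OC}\qquad\text{and}\qquad\mu^{-1}\mathcal O\,[\,A\mathcal C\ \ B\ \ (A-I)\xi\,]$$
up to $O(\delta)$.

It selects an $n\times n$ submatrix of the first estimate whose determinant has the largest modulus. Let $\mathcal O_*$ and $\mathcal C_*$ be the corresponding rows of $\mathcal O$ and columns of $\mathcal C$. For small $\delta$, $|\det(\mathcal O_*\mathcal C_*)|$ is bounded below. So $T=\mathcal C_*^{-1}$ and its inverse are bounded, and
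$$(\mathcal O_*\mathcal C_*)^{-1}\mathcal O_*[\,A\mathcal C_*\ \ B\ \ (A-I)\xi\,]=[\,TAT^{-1}\ \ TB\ \ (TAT^{-1}-I)T\xi\,].$$
The factor $\mu$ cancels in this formula. Since $(A-I)^{-1}$ is bounded, Cloud obtains $TAT^{-1}$, $TB$ and $T\xi$ up to $O(\delta)$.

*Step 4: the output matrix.* For the fields in (ii),
$$\lambda_i(s^{j,\pm})-\lambda_i(s)=\bar H_{ij}\,t^\pm(s).$$
Let $j$ have stage $k$, and let $b$ be the column of $B$ for its channel. As $i$ ranges over the stages $n,\dots,2n-1$, the numbers $\bar H_{ij}$ form the vector $\mathcal OA^{n-1-k}b$. Its norm is bounded below, because $\gamma_j=(CA^{n-1-k}b)_o$ is bounded away from zero.

Cloud divides by the estimated entry of largest modulus, and obtains each $t^\pm(s)$ up to $O(\delta)$. Now $t^+(s^0)-t^-(s^0)=2/\gamma_j$, and flipping $j'$ changes $t^+$ by $2\gamma_{j'}/\gamma_j$. This gives $\gamma$, and hence $C\mathcal C$, up to $O(\delta)$. The selected columns of $C\mathcal C$ form $CT^{-1}$.

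Altogether Cloud performs $O(N)$ balancings of $O(N)$ tests each. ∎

*Proof of Corollary 1.* The coefficients of the characteristic polynomial are invariant under similarity and Lipschitz on bounded sets. By (7), Cloud knows them up to $O(\eta+e^{-cN})$ for every mask. For large $c_0$, choosing the nearer of the two candidates is always correct. This decision defines an event of probability one under one instance and zero under the other. ∎

### A.6 Proof of Theorem 2

Cloud makes $N^{O(1)}$ guesses and runs a polynomial procedure for each, recording at most one quadruple per guess. It suffices to show that one guess leads to (7).

*Step 1: finding the input bounds.* This step is needed only for $p>0$. Let $G$ be the linear part of the map from $s$ to all predicted inputs and outputs, and put $\Pi=GH^{-1}G^\top$. Let $\bar v$ list these signals at the unconstrained optimum. If constraint $i$ is a bound $b$ on signal $j$ and $\Pi_{jj}>0$, then
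$$V(\{i\})-V(\emptyset)=\frac{(b-\bar v_j)^2}{2\Pi_{jj}} .$$
The zero input has cost $O(1)$. The unconstrained optimal input therefore has bounded Euclidean norm, and stability gives $\|\bar v\|_2=O(1)$.

The maps from inputs to $x_0,\dots,x_{N-1}$ and to $x_1,\dots,x_N$ have block triangular Toeplitz matrices with geometrically decaying blocks. Each differs by $O(1)$ in Frobenius norm from the block circulant matrix with the same first block column. Make these replacements and drop the terminal cost, obtaining $G_c$ and $H_c$.

Then $\|G-G_c\|_F$ and $\|H-H_c\|_F$ are $O(1)$. All four matrices have bounded operator norm, and $H,H_c\succeq r_0I$. Therefore
$$\|\Pi-G_cH_c^{-1}G_c^\top\|_F=O(1).$$
By the discrete Fourier transform, the diagonal entries of $G_cH_c^{-1}G_c^\top$ are, up to $O(\rho^N)$, Riemann sums for the integrals $\alpha_a$ and $\beta_o$. They converge to these integrals uniformly on $\mathcal K$.

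For any fixed tolerance, it follows that all but $O(1)$ constraints have $2(V(\{i\})-V(\emptyset))$ within that tolerance of their number in Assumption 2. By compactness, the input numbers and the output numbers are separated by a uniform gap. Take the tolerance and $\eta$ small compared with this gap.

Cloud sorts the constraints by $\tilde V(\{i\})$. By (6), once the exceptions are deleted, the input bounds form at most $2m$ runs in the sorted list. The set of input bounds is thus a union of at most $2m$ intervals, altered in $O(1)$ places. Cloud guesses it among $N^{O(1)}$ possibilities.

Two input bounds cannot be active together exactly when they bound the same variable. Cloud can therefore pair them. It can now address vertices and flip variables, although it does not know their stages, channels or orientations.

*Step 2: a guess of constant size.* Put $\delta_1=(2L+1)\delta$ and $\delta_2=2L\delta_1$. Choose a constant $D_0\ge n$ so that, in each register, the weights more than $D_0$ stages from their anchor have total modulus at most $1/2$. Cloud guesses the identities and orientations of:

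- the variables of stage at most $2n$, and the bounds on $y_n$;
- the anchors, and all variables within $D_0$ stages of them;
- the heaviest rungs of levels $l(\delta)$, $l(\delta_1)$ and $l(\delta_2)$ in each register.

These are $O(1)$ items, so there are $N^{O(1)}$ guesses. Assume that the guess is correct. Let $s^0$ be a vertex equal to $1$ on the guessed variables and arbitrary elsewhere. Then $|\ell_r(s^0)|\le1$ for each $r$.

*Step 3: searching without the order.* Let $t\in\{\delta,\delta_2\}$. Suppose that Cloud knows a set $U$ of non-anchor variables on which the target $v$ does not depend. Suppose also that $U$ contains the heaviest rungs of register $r$ up to level $l(t)$, except possibly for two withheld variables of opposite polarity in one rung. Variables outside register $r$ have weight zero in $\ell_r$.

Starting from $s^0$ on $U$, Cloud sweeps the parts of the level-$0$ rungs that lie in $U$. By Lemma 3(a), it finds a crossing, which it stores. For each stored crossing, it tests all assignments of $U$ within Hamming distance $M$ of either member. Whenever this reveals a crossing at a variable that has none stored, it stores that crossing too. At most $d$ crossings are stored, so the search takes $N^{O(1)}$ tests.

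Every sweep in Lemma 3(b) stays within the tested assignments. By induction on the level, a crossing is eventually stored in the heaviest rung of level $l(t)$. Cloud recognizes this rung from its guess. By (8) and (11), it obtains an assignment with
$$|\ell_r-v|\le2Lt+\delta .$$

*Step 4: finding disjoint registers.* Fix $r$. Withhold two variables of opposite polarity in the heaviest rung of level $l(\delta_1)$. Their weights are $\pm w$, with $\delta_1\le w<L\delta_1$.

Apply Step 3 with $v=0$, $t=\delta$, and $U$ consisting of all other non-anchor variables. This gives a vertex with $|\ell_r|\le\delta_1$. Flipping one or the other withheld variable gives two vertices, whose register values lie in $[w,3w]$ and $[-3w,-w]$.

Let $U_r$ consist of the withheld pair and of every variable in $U$ whose flip changes the answer at one of these two vertices. A variable outside register $r$ does not change $\ell_r$. Since $w>\delta$, such a variable is not in $U_r$.

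A variable in $U$ with $|\omega_j|\ge\delta_2>2w$ changes $\ell_r$ by more than $4w$, in the same direction at both vertices. It therefore changes the answer at one of them. So $U_r$ lies in register $r$ and contains its heaviest rungs up to level $l(\delta_2)$.

*Step 5: completion.* Keep the variables of register $r$ outside $U_r$ at their values in $s^0$. Step 3, with $U=U_r$ and $t=\delta_2$, now balances register $r$ with error $O(\delta)$.

Lemma 5 and the proof of Theorem 1 apply with this balancing procedure and the present $s^0$. Only the field $\lambda_i(-s^0)$ needs a change, since Cloud has not located all the stages up to $D$. To use it in a test, Cloud negates all non-anchor variables and also negates $\sigma_1$. This leaves the register term unchanged, because $\ell_1$ is linear. Hence the correct guess yields (7).

Finally, every consistent instance has $\operatorname{tr}A$ within $O(\delta)$ of the trace of a listed matrix. Each such condition cuts out a subset of $\mathcal K$ of volume $O(\delta)$. ∎

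### A.7 Proof of Theorem 3

For $\sigma\in\{-1,0,1\}^d$, call coordinate $i$ *fixed* if $\sigma_i\ne0$ and *free* otherwise. Let $V_\sigma(\theta)$ be the minimum of $J$ subject to $s_i=\sigma_i$ for all fixed $i$, and let $s_\sigma(\theta)$ be the minimizer.

*Step 1: the open sets.* Keep the states as unknowns. The optimality conditions for $V_\sigma$ then form a nonsingular linear system of size $O(N)$ whose data are affine in $\theta$. By Cramer's rule, $V_\sigma$ is a ratio of polynomials of degree $O(N)$, with a denominator that does not vanish on $\mathcal K$.

Consider the numerators of those differences $V_\sigma-V_{\sigma'}$ that are not identically zero, together with the affine functions defining the sides of $\mathcal K$. These are $O(9^d)$ polynomials of degree $O(N)$.

Warren's theorem [18] implies that the zero sets of $k\geq\nu$ nonzero polynomials of degree at most $g$ divide $\mathbb R^\nu$ into at most $c_\nu(gk)^\nu$ connected components. Here $\nu$ is the number of parameters, which does not depend on $N$. There are thus at most $e^{c''N}$ components in $\mathcal K$, for a constant $c''$. Put $c'=c''+1$. The components of volume less than $e^{-c'N}$ have total volume at most $e^{-N}$, and we discard them.

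On a remaining component $\mathcal U$, the order of the values $V_\sigma$, including ties, is constant. Suppose that $\sigma'$ arises from $\sigma$ by fixing one more coordinate. Then $V_{\sigma'}-V_\sigma$ is not the zero rational function, since it equals $1/2$ when $Q$, $P$, $S$ and $u_c$ vanish and $R=I$. Hence $V_\sigma<V_{\sigma'}$ on $\mathcal U$.

It follows that $\partial_iJ(s_\sigma)\ne0$ for every fixed $i$. Otherwise, by convexity, freeing $i$ would not lower the minimum.

*Step 2: the cost distortion.* Join two instances of $\mathcal U$ by a smooth path $\theta_t$ in $\mathcal U$, $0\le t\le1$, with costs $J_t$. The distinct values among the $V_\sigma(\theta_t)$ move smoothly and never meet.

Extend their velocities to a smooth, compactly supported, time-dependent vector field on $\mathbb R$. Let $\psi_t$ be the inverse of its flow. Then $\psi_t$ is an increasing diffeomorphism, $\psi_0$ is the identity, and $\psi_t(V_\sigma(\theta_t))=V_\sigma(\theta_0)$ for all $\sigma$. Put $F(t,s)=\psi_t(J_t(s))$.

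*Step 3: the change of variables.* We construct a smooth vector field $X(t,s)$ such that
$$\partial_tF+X^\top\nabla_sF=0,\qquad X_i=0\ \text{ whenever } s_i=\pm1 .$$
Both conditions are preserved under convex combinations. By a partition of unity, it suffices to construct $X$ near each point $(\bar t,\bar s)$. Let $\sigma$ record the coordinates of $\bar s$ that equal $\pm1$. Work in a neighborhood where no free coordinate reaches $\pm1$ and no fixed coordinate reaches $-\sigma_i$.

If $\partial_jF(\bar t,\bar s)\ne0$ for some free $j$, take $X_j=-\partial_tF/\partial_jF$ and set the other components to zero.

Otherwise $\bar s=s_\sigma(\theta_{\bar t})$. Define
$$a_j=\partial_jF\ \ (j\text{ free}),\qquad a_i=(s_i-\sigma_i)\,\partial_iF\ \ (i\text{ fixed}).$$
At $(\bar t,\bar s)$, the Jacobian $\partial a/\partial s$ is block triangular. Its free block is a positive multiple of a principal submatrix of $H$. Its fixed block is diagonal, with nonzero entries by Step 1. Thus $(t,a)$ are local coordinates, and $\{a=0\}$ is the curve $t\mapsto(t,s_\sigma(\theta_t))$.

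Along this curve $F$ is constant, and the velocity of $s_\sigma(\theta_t)$ is orthogonal to $\nabla_sF$. Hence $\partial_tF$ vanishes on the curve. Hadamard's lemma gives smooth functions $b_i$ with $\partial_tF=\sum_ib_ia_i$. Take $X_j=-b_j$ for free $j$, and $X_i=-b_i(s_i-\sigma_i)$ for fixed $i$.

The flow of $X$ preserves $F$, whose level sets in $[0,1]\times\mathbb R^d$ are compact. It therefore exists on all of $[0,1]$, forward and backward. Its time-one map $\phi$ is a diffeomorphism with
$$\psi_1\circ J_1\circ\phi=J_0 .$$
The flow preserves each hyperplane $s_i=\pm1$, and hence each of its sides. So the problem of $\theta_0$ is a masked form of the problem of $\theta_1$.

*Step 4: the lower bound.* For large $N$, at least one component $\mathcal U$ remains, and all its instances can produce the same message. A subset of $\mathcal K$ on which $\operatorname{tr}A$ varies by at most $\varepsilon$ has volume $O(\varepsilon)$. The trace therefore varies on $\mathcal U$ by at least a constant times $e^{-c'N}$. Since the trace is invariant under similarity, every estimator has an error of at least this order for some instance in $\mathcal U$. ∎

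## Appendix B. Dense MPC matrices

By compactness and Schur stability, there is $\rho\in(0,1)$ with $\|A^k\|=O(\rho^k)$ on $\mathcal K$. Define $P_N=P$ and $P_k=Q+A^\top P_{k+1}A$, so that
$$P_k=Y+(A^\top)^{N-k}(P-Y)A^{N-k}.$$
The blocks of $H$, indexed by stages, are
$$H_{[k,k]}=R+B^\top P_{k+1}B,\qquad H_{[k,k']}=(B^\top P_{k+1}A+S^\top)A^{k-k'-1}B\quad(k>k').$$
Let $h_0=R+B^\top YB$. For $k\ge1$, let $h_k=EA^{k-1}B$ and $h_{-k}=h_k^\top$. With $\bar H_{[k,k']}=h_{k-k'}$, we obtain
$$H_{[k,k']}=\bar H_{[k,k']}+O(\rho^{2N-k-k'}),\qquad h_k=O(\rho^{|k|}). \tag{12}$$

At $s=0$ the predicted states are $x_k=x_c+A^k\xi$. The stage blocks of $f=\nabla J(0)$ are
$$f_{[k]}=Ru_c+S^\top x_k+B^\top\sum_{j=k+1}^{N-1}(A^\top)^{j-k-1}(Qx_j+Su_c)+B^\top(A^\top)^{N-k-1}Px_N .$$
With $\bar f=Ru_c+S^\top x_c+B^\top(I-A^\top)^{-1}(Qx_c+Su_c)$, this gives
$$f_{[k]}=\bar f+EA^k\xi+O(\rho^{N-k}). \tag{13}$$

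## References

[1] T. Hosseinalizadeh, N. Schlüter, M. Schulze Darup, N. Monshizadeh. Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge. arXiv:2401.05835, 2024.

[2] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[3] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, G. J. Pappas. Encrypted control for networked systems: An illustrative introduction and current challenges. *IEEE Control Systems Magazine*, 41, 2021.

[4] J. Dreier, F. Kerschbaum. Practical secure and efficient multiparty linear programming based on problem transformation. Cryptology ePrint Archive, 2011/108.

[5] A. Sultangazin, P. Tabuada. Symmetries and isomorphisms for privacy in control over the cloud. *IEEE Transactions on Automatic Control*, 66, 2021.

[6] P. C. Weeraddana, G. Athanasiou, C. Fischione, J. S. Baras. Per-se privacy preserving solution methods based on optimization. *IEEE Conference on Decision and Control*, 2013.

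[7] P. C. Weeraddana, G. Athanasiou, M. Jakobsson, C. Fischione, J. S. Baras. On the privacy of optimization approaches. arXiv:1210.3283v3, 2014.

[8] P. Laud, A. Pankova. New attacks against transformation-based privacy-preserving linear programming. Cryptology ePrint Archive, 2013/355.

[9] N. Schlüter, P. Binfet, M. Schulze Darup. Cryptanalysis of random affine transformations for encrypted control. *IFAC World Congress*, 2023.

[10] P. Binfet, N. Schlüter, M. Schulze Darup. On the security of randomly transformed quadratic programs for privacy-preserving cloud-based control. *IEEE Conference on Decision and Control*, 2023.

[11] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960.

[12] R. D. Luce, J. W. Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1, 1964.

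[13] I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 52, 2006.

[14] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63, 2017.

[15] B. L. Ho, R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

[16] R. M. Gray. Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory*, 2, 2006.

[17] J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 1965.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
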